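# Global Convergence of Nonlinear Continual Learning without a Common Minimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

The tasks met by a continual learner seldom share a minimizer. A weaker hypothesis is that their parameters fluctuate around a center as martingale differences. Zhu et al. (2025) recovered this center from non-i.i.d. data in linear regression and left the nonlinear case open. We settle it, up to one logarithm, for every known observation model that depends continuously on its parameter. Each task stream defines a norm, whose extreme squared values $\Lambda_{\min}$ and $\Lambda_{\max}$ replace the Gram eigenvalues in the Lai–Wei theorem. Under arbitrary feedback, a learner that keeps one vector and one matrix has squared error $O(\log(8\Lambda_{\max})/\Lambda_{\min})$ almost surely. On every fixed feature sequence, no learner beats the order $1/\Lambda_{\min}$, even with unlimited replay. We then evaluate this norm for standard models. With $m$ tasks and bounded drift, the excitation that guarantees convergence rises from $\log m$ to $m^{\Theta(1/\log\log m)}$ for ReLU outputs and to $m^{1/2+o(1)}$ for saturated outputs. For logistic outputs, persistent excitation does not suffice.

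## 1 Introduction

A continual learner meets tasks one after another and must summarize each before its data disappear. A common summary is a quadratic penalty around the current estimate (Kirkpatrick et al., 2017). For least squares this summary is exact. For a nonlinear model it is a local approximation, which is hard to justify when every task has its own optimal parameter. This paper asks when the center of those parameters can be learned at all, and whether a quadratic memory is enough to learn it.

**Related Works.** Lai and Wei (1982) proved that least squares with adapted regressors has squared error $O(\log\lambda_{\max}/\lambda_{\min})$ almost surely, in terms of the extreme eigenvalues of the Gram matrix. Nonlinear versions with a constant parameter include Lai (1994), Chen et al. (1999) and Zhang and Guo (2024). Zhu et al. (2025) brought this theory to continual learning (CL). They treat nonlinear models with a shared parameter and linear models with martingale-difference drift, and they pose the combination as an open problem. Peng et al. (2026) obtain recovery bounds for dependent nonlinear tasks with a shared predictor. Nair et al. (2026) allow conflicting tasks, but their target is a Pareto compromise between losses.

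Estimating a mean coefficient is also a classical problem for linear panel models (Chamberlain, 1992). The statistical work closest to ours concerns linear functionals over convex models. Donoho and Liu (1991), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019) showed that a Hellinger-type modulus determines the minimax risk. The last two papers do so by convex duality, and we use their argument in Lemma 2 and Theorem 2.

**Limitations of Existing Work.** The nonlinear convergence proofs need a score that has conditional mean zero at the target. Averaging a nonlinear link over the drift generally destroys that property, and storing old data does not restore it.

The duality results cope with bias, but they concern independent observations from experiments fixed beforehand, and their estimators are tuned to the whole design. A continual learner must choose how much bias to accept from a task before seeing later tasks, whose features may depend on the present outputs.

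**Contributions.**

- We prove a Lai–Wei theorem for arbitrary observation models under drift (Theorem 1). The learner is quadratically regularized and stores $O(d^2)$ numbers. No convexity or differentiability of a loss is needed.
- We show that its rate is optimal up to one logarithm on every fixed feature sequence, and we give a necessary and sufficient condition for learning the center (Theorem 2).
- We compute the excitation required by the nonlinear examples of Zhu et al. (2025): saturation, ReLU and logistic regression (Theorems 3–5). For the first two we also bound forgetting and regret without excitation.

Section 2 sets up the problem and the algorithm, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2 Problem Formulation

**Basic Notations.** Let $\mathbb B$ be the closed Euclidean unit ball of $\mathbb R^d$, and let $\|v\|_Q=(v^\top Qv)^{1/2}$. We write $Ph=\int h\,dP$ and $\nu(x)=\log x/\log\log x$. The standard normal density and distribution function are $\phi$ and $\Phi$. Positive constants $c,C$ may change between lines, and constants in almost sure $O(\cdot)$ bounds may be random.

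For probability laws $P,P'$ with midpoint $\bar P$, Le Cam's divergence is
$$\mathrm{LC}(P,P')=\frac14\int\frac{(dP-dP')^2}{d\bar P}=\sup_h\{Ph-P'h-\bar Ph^2\}.\tag{1}$$
The supremum may be restricted to any dense subset of $L^2(\bar P)$. We use the elementary bounds
$$1-\int\sqrt{dP\,dP'}\le \mathrm{LC}\le \mathrm{TV}\le1,\qquad |Ph-P'h|\le2\sqrt{\mathrm{LC}\cdot\bar Ph^2}.\tag{2}$$

**General Model Description.** Let $\{\mathcal G_t\}$ be a filtration. Task $t$ has $\mathcal G_t$-measurable features $X_t=(x_{t,1},\dots,x_{t,n_t})^\top$, a hidden parameter $w_t^*\in\mathbb R^d$, and a $\mathcal G_{t+1}$-measurable output $Y_t$ in a Polish space $\mathcal Y$. They satisfy
$$\mathbb E[w_t^*\mid\mathcal G_t]=w^*,\qquad Y_t\mid(\mathcal G_t,w_t^*)\sim K(\cdot\mid X_t,w_t^*).\tag{3}$$
The kernel $K$ is known and weakly continuous in the parameter. The features and the unknown law of the drift may depend on the past in any way. We consider two cases.

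- **Case A:** $K$ is arbitrary.
- **Case B:** $K$ is a saturation, ReLU or logistic regression model.

**Assumption 1.** Fix $\beta\in(2,\infty]$. If $\beta<\infty$, then $\sup_t\mathbb E[\|w_t^*\|^\beta\mid\mathcal G_t]<\infty$ a.s. If $\beta=\infty$, then $\|w_t^*\|\le1$.

For finite $\beta$ this is the drift assumption of Zhu et al. (2025), and the learner knows no bound on the moments or on $w^*$. The case $\beta=\infty$ describes a known bound, scaled to one.

**Performance Metric.** Our main criterion is the error $\widetilde w_m=w_m-w^*$ of the estimate $w_m$ after $m$ tasks. In Case B the center need not minimize the pooled loss, so we compare predictions with those of $w^*$ before the link is applied.

**Definition 1 (Forgetting & Regret).**
$$F_m=\frac1m\sum_{t=1}^m\|X_t\widetilde w_m\|^2,\qquad R_m=\frac1m\sum_{t=1}^m\|X_t\widetilde w_{t-1}\|^2.$$

### 2.1 Case A: Continual Learning with a General Observation Model

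Both the center and the output law are linear in the law of $w_t^*$. The possible pairs of center and output law therefore form a convex set, however nonlinear $K$ is. We use only this property. Let $P_t$ be the conditional law of $Y_t$ given $\mathcal G_t$, and give the space $\mathcal P(\mathcal Y)$ of laws the weak topology.

**Assumption 2.** At stage $t$ the learner knows a $\mathcal G_t$-measurable compact convex set $\mathcal C_t\subset\mathbb B\times\mathcal P(\mathcal Y)$ whose first projection is $\mathbb B$. There is a finite random variable $\kappa\ge1$ such that, almost surely, for every $t$,
$$\kappa^{-1}(w^*,P_t)+(1-\kappa^{-1})(0,P_t^0)\in\mathcal C_t\quad\text{for some }(0,P^0_t)\in\mathcal C_t.$$
The learner does not know $\kappa$. We call the stream *admissible* if $\kappa=1$, that is, if $(w^*,P_t)\in\mathcal C_t$ for all $t$.

**Remark 1.** Every model (3) satisfying Assumption 1 satisfies Assumption 2. Let $\mathcal M_\beta$ be the set of laws on $\mathbb R^d$ under which $\|w\|$ has $L^\beta$ norm at most one, and put
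$$\mathcal C_t=\Big\{\Big(\int w\,d\mu,\ \int K(\cdot\mid X_t,w)\,d\mu\Big):\mu\in\mathcal M_\beta\Big\}.\tag{4}$$
This is a continuous affine image of a compact convex set. It is measurable because it is the closure of the image of a fixed countable dense subset of $\mathcal M_\beta$. Take $P_t^0=K(\cdot\mid X_t,0)$. Take $\kappa=1$ if $\beta=\infty$, and otherwise the larger of $1$ and the supremum in Assumption 1.

**Definition 2 (Excitation).** The information that task $t$ guarantees about a displacement $v$ is
$$\eta_t(v)=\min\{\mathrm{LC}(P,P'):(w,P),(w',P')\in\mathcal C_t,\ w-w'=v\},$$
with $\eta_t(v)=\infty$ for $\|v\|>2$. Set
$$\|v\|_{(m)}=\inf\Big\{r>0:\sum_{t=1}^m\eta_t(v/r)\le1\Big\}.$$
Let $\Lambda_{\min}(m)$ and $\Lambda_{\max}(m)$ be the minimum and maximum of $\|v\|_{(m)}^2$ over $\|v\|=1$.

Appendix A shows that $\|\cdot\|_{(m)}$ is a norm and that $1/4\le\Lambda_{\min}(m)\le\Lambda_{\max}(m)\le m/4$.

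Our algorithm replaces each task by $d$ approximate linear measurements. For $Q>0$, call a pair $(z,h)$, with $z\in\mathbb R^d$ and $h:\mathcal Y\to\mathbb R$, a *$Q$-probe* for $\mathcal C$ if
$$Ph^2\le1\quad\text{and}\quad|Ph-z^\top w|\le\|z\|_{Q^{-1}}\qquad\text{for all }(w,P)\in\mathcal C.\tag{5}$$
To make all choices measurable, embed $\mathcal Y$ in a compact metric space $\bar{\mathcal Y}$ and fix a countable dense subset $\mathcal D$ of $\mathbb R^d\times C(\bar{\mathcal Y})$ containing $(0,0)$.

> **Algorithm 1: Continual Learning with Probes**
>
> **Initialization:** $w_0=0$, $Q_0=4dI$.
>
> **For each task $t\ge1$:**
>
> 1. Among the $Q_{t-1}$-probes for $\mathcal C_t$ in $\mathcal D$, choose $(z_{t,j},h_{t,j})_{j=1}^d$ so that $A_t=\sum_jz_{t,j}z_{t,j}^\top$ satisfies $zz^\top\le4dA_t$ for every such probe $(z,h)$. Take the first valid choice in a fixed enumeration.
> 2. Put $u_{t,j}=\|z_{t,j}\|_{Q_{t-1}^{-1}}$. Let $\hat y_{t,j}$ be $h_{t,j}(Y_t)$ clipped to $[-1/u_{t,j},1/u_{t,j}]$, or $0$ if $z_{t,j}=0$.
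> 3. Update
> $$Q_t=Q_{t-1}+A_t,\qquad w_t=w_{t-1}+Q_t^{-1}\sum_{j=1}^dz_{t,j}(\hat y_{t,j}-z_{t,j}^\top w_{t-1}).$$

**Remark 2.** Step 3 minimizes $\sum_j(\hat y_{t,j}-z_{t,j}^\top w)^2+\|w-w_{t-1}\|^2_{Q_{t-1}}$, and only $(w_t,Q_t)$ is carried forward.

The key choice is the tolerance in (5): a measurement may have as much bias as the learner's present uncertainty about it. The squared biases then sum to a log-determinant, as the noise terms do in the Lai–Wei analysis. By duality, measurements with this much bias capture all the information $\eta_t$ inside the current uncertainty ellipsoid.

Step 1 is a barycentric spanner (Awerbuch and Kleinberg, 2008). Related devices are Lewis weights (Cohen and Peng, 2015), uncertainty weighting (He et al., 2022), and design-dependent truncation (Shao et al., 2018).

### 2.2 Case B: Continual Learning with Saturated, ReLU and Logistic Outputs

Here $Y_t=(y_{t,i})_i$ has conditionally independent entries. With $s=x_{t,i}^\top w_t^*$ and standard normal noise $\varepsilon$, the three models are:

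1. **Saturation:** $y_{t,i}=\min\{\max\{s+\varepsilon,y_-\},y_+\}$, with finite $y_-<y_+$.
2. **ReLU:** the same formula with $y_-=0$ and $y_+=\infty$.
3. **Logistic:** $y_{t,i}$ is Bernoulli with mean $1/(1+e^{-s})$.

We write $K_s$ for the law of one output and $K_\mu=\int K_s\,d\mu(s)$.

**Assumption 3.** For known constants $n$ and $L\ge1$, we have $n_t\le n$ and $\|x_{t,i}\|\le L$.

It is convenient to enlarge (4) to a set that constrains only the marginals. Let $\mathcal C_t^\circ$ consist of all $(w,P)$ with $w\in\mathbb B$ such that the $i$th marginal of $P$ is $K_{\mu_i}$ for some law $\mu_i$ with mean $x_{t,i}^\top w$ and $L^\beta$ norm at most $L$. These sets are convex and compact, depend upper semicontinuously on $X_t$, and contain (4). They therefore satisfy Assumption 2.

## 3 Main Results

### 3.1 Global Convergence Results for Case A

**Theorem 1.** Let Assumption 2 hold, and put $H(m)=\log(8\Lambda_{\max}(m))\le\log(2m)$. Algorithm 1 is well defined and satisfies
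$$\|\widetilde w_m\|_{(m)}^2=O(H(m)),\qquad\text{hence}\qquad\|\widetilde w_m\|^2=O\left(\frac{\log(8\Lambda_{\max}(m))}{\Lambda_{\min}(m)}\right)\quad\text{a.s.}$$
On admissible streams, $\mathbb E\|\widetilde w_m\|_{(m)}^2\le Cd^3\,\mathbb EH(m)$ for every $m$, with an absolute constant $C$.

**Remark 3.** By Remark 1, in every model (3) satisfying Assumption 1, the estimate converges almost surely whenever $\log m=o(\Lambda_{\min}(m))$. Neither the features nor the task sizes need be bounded.

Assumption 2 also covers linear regression with an unknown noise law, provided the drift and the centered noise vector have bounded conditional second moments. Take
$$\mathcal C_t=\{(w,P):w\in\mathbb B,\ Py=X_tw,\ P\|y\|^2\le1+\|X_t\|^2\}.$$
Then (2) gives $\eta_t(v)\ge\|X_tv\|^2/(4+4\|X_t\|^2)$. Write $\lambda_{\min}(m)=\lambda_{\min}\{I+\sum_{t\le m}X_t^\top X_t\}$. If $\|X_t\|^2=O(t^\delta)$, Theorem 1 returns the rate $m^\delta\log m/\lambda_{\min}(m)$ of Zhu et al. (2025, Theorem 3).

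In the next result, a learner may store all data and know all features in advance.

**Theorem 2.** Let the sets $\mathcal C_t$ be deterministic.

(i) Let $\|w^\circ\|<1$, $\gamma=(1-\|w^\circ\|)/2$ and $\|v\|_{(m)}\le1$. There are two admissible streams, with centers $w^\circ\pm\gamma v/2$, such that every test based on $m$ tasks errs with probability at least $1/16$ on one of them.

(ii) With the supremum taken over admissible streams,
$$\frac1{256\,\Lambda_{\min}(m)}\le\inf_{\hat w}\sup\mathbb E\|\hat w(Y_1,\dots,Y_m)-w^*\|^2\le\frac{6d}{\Lambda_{\min}(m)}.$$

(iii) Some learner converges almost surely on all admissible streams if and only if $\Lambda_{\min}(m)\to\infty$. This is equivalent to $\sum_t\eta_t(v)=\infty$ for all $v\ne0$. When it fails, no learner converges even in probability on all admissible streams.

**Remark 4.** Theorem 2 adapts the fixed-design theory of Juditsky and Nemirovski (2009) to our setting, and it serves as the benchmark for Theorem 1. For each model and each feature sequence separately, Algorithm 1 is within a factor $Cd^3H(m)$ of the minimax risk. It needs neither replay nor knowledge of future tasks, and its guarantee survives feedback. Under feedback, a logarithmic loss already occurs in linear models (Lai and Wei, 1982; Lattimore, 2023).

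### 3.2 Global Convergence Results for Case B

We first compute the information in one sample, using the sets (4).

**Theorem 3.** Let task $t$ have one sample, with feature $x$ of norm one. Let $\|v\|\le1$, and let $u=|x^\top v|>0$ be sufficiently small. The following bounds hold with constants depending only on $y_-,y_+,\beta$.

(i) For saturation with $\beta=\infty$, $\quad u^4e^{-C\nu(1/u)}\le\eta_t(v)\le u^4e^{C\nu(1/u)}$.

(ii) For ReLU with $\beta=\infty$, $\quad u^2e^{-C\nu(1/u)}\le\eta_t(v)\le u^2e^{-c\nu(1/u)}$.

(iii) For either model with $\beta<\infty$,
$$\exp\big(-Cu^{-2/(\beta-1)}\log(1/u)\big)\le\eta_t(v)\le\exp\big(-cu^{-2/(\beta-1)}\big).$$

Thus a saturated sample contributes roughly the fourth power of its projection, where a linear sample contributes the square. In terms of the ordinary eigenvalue $\lambda_{\min}(m)$, we obtain these thresholds.

| Model | Drift | $\Gamma_-(m)$ | $\Gamma_+(m)$ |
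|---|---|---|---|
| ReLU | $\beta=\infty$ | $e^{c\nu(m)}$ | $e^{C\nu(m)}$ |
| Saturation | $\beta=\infty$ | $\sqrt m\,e^{-C\nu(m)}$ | $\sqrt m\,e^{C\nu(m)}$ |
| Either | $\beta<\infty$ | $cm/(\log m)^{\beta-1}$ | $m(\log\log m)^{\beta+1}/(\log m)^{\beta-1}$ |

**Theorem 4.** Consider the saturation or ReLU model under Assumptions 1 and 3.

(i) Algorithm 1, run with the sets $\mathcal C_t^\circ$, satisfies
$$\|\widetilde w_m\|^2=O\left(\frac{\Gamma_+(m)}{\lambda_{\min}(m)}\right),\qquad F_m+R_m=O\left(\frac{\Gamma_+(m)}m\right)\quad\text{a.s.}$$

(ii) If $d\ge2$, there is a deterministic sequence of unit features, one per task, with $\lambda_{\min}(m)\ge\Gamma_-(m)$ for all large $m$, on which no learner converges in probability for all drifts allowed by Assumption 1.

**Remark 5.** The bound on $F_m+R_m$ needs no excitation. The last row of the table uses exactly the drift assumption of Zhu et al. (2025). Under that assumption persistent excitation is sufficient, but it can be weakened only by a power of $\log m$.

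**Theorem 5.** Consider the logistic model with deterministic features and $\beta=\infty$.

(i) If $n_t=1$ and $\|x_t\|\le L$, a learner that converges almost surely for all drifts exists if and only if
$$\sum_t(x_t^\top v)^2\,\mathbf 1\{|x_t^\top v|>\|x_t\|^3\}=\infty\qquad\text{for every }v\ne0.\tag{6}$$

(ii) If $X_t$ takes finitely many values, no such learner exists, however large the tasks are.

**Remark 6.** Unit features always violate (6), even when they are persistently exciting. Features of length $t^{-1/4}$ that cycle through the coordinate axes satisfy it. Weaker inputs help because they confine the drift to a region where the link is nearly linear. The impossibility statements also hold for finite $\beta$, since that class of drifts is larger.

## 4 Concluding Remarks

Without a common minimizer, the relevant measure of excitation is the norm $\|\cdot\|_{(m)}$, which depends on the observation model as well as the features. A quadratic regularizer attains the Lai–Wei rate in this norm, provided each task is read through statistics whose bias matches the learner's uncertainty.

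The general result concerns information and memory, and we give no bound on the time needed to find the probes. A factor $H(m)$ also separates Theorem 1 from the fixed-design optimum. Which nonlinear models force this factor under feedback remains open.

## Appendix A. Proof of Theorem 1

We use two standard results.

- **Minimax theorem** (Fan, 1953). Suppose $\Psi$ is continuous and convex in its first argument, which ranges over a compact convex set, and concave in its second, which ranges over a convex set. Then $\min\sup\Psi=\sup\min\Psi$.
- **Martingale strong law.** Almost surely, a square-integrable martingale $M_m$ converges on $\{\langle M\rangle_\infty<\infty\}$ and is $o(\langle M\rangle_m)$ on the complement.

By (1), LC is jointly convex and lower semicontinuous. Hence the minimum defining $\eta_t$ is attained, and $\eta_t$ is convex, even and lower semicontinuous. Contracting two points of $\mathcal C_t$ toward their midpoint gives
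$$\eta_t(\theta v)\le\theta^2\eta_t(v)\qquad(0\le\theta\le1,\ \|v\|\le2).\tag{7}$$
Since $\eta_t\le1$ on $2\mathbb B$, it follows that $\eta_t(v)\le\|v\|^2/4$ there. Thus $\|\cdot\|_{(m)}$ is a norm, nondecreasing in $m$, with unit ball $\{\sum_{t\le m}\eta_t\le1\}$. This ball lies between $2m^{-1/2}\mathbb B$ and $2\mathbb B$, which proves the bounds stated after Definition 2.

**Lemma 1.** Step 1 of Algorithm 1 is feasible, its result is $\mathcal G_t$-measurable, and $u_{t,j}^2\le1/d$.

*Proof.* For a probe with $z\ne0$, apply (5) at $w=z/\|z\|$. Since $Q_{t-1}\ge4dI$, we get $\|z\|\le1+\|z\|/2$. Thus $\|z\|\le2$ and $\|z\|^2_{Q_{t-1}^{-1}}\le1/d$.

Let $k$ be the dimension of the span of the available vectors $z$. Choose $k$ of them whose $k$-dimensional volume is at least half the supremum. By Cramer's rule, every available $z$ is a combination of these with coefficients in $[-2,2]$. Pad the list with zero probes. Cauchy–Schwarz then gives $zz^\top\le4dA_t$.

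The validity of a tuple is determined by countably many $\mathcal G_t$-measurable conditions, so the first valid tuple is measurable. ∎

**Lemma 2.** If $\|v\|_{Q_{t-1}}\le1$, then $\eta_t(v)\le4d\,v^\top A_tv$.

*Proof.* We may assume $\eta_t(v)>0$. Fix $0<\gamma<\eta_t(v)$. For $((w,P),(w',P'))\in\mathcal C_t^2$ and $(z,h)\in\mathbb R^d\times C(\bar{\mathcal Y})$, put
$$\Psi=z^\top(v-w+w')+Ph-P'h-\bar Ph^2.$$
This is continuous and affine in the first argument and concave in $(z,h)$. By (1), $\min\sup\Psi=\eta_t(v)$. The minimax theorem gives $(z,h)$ with $\Psi>\gamma$ on all of $\mathcal C_t^2$.

Write $\alpha=z^\top v-\gamma$ and $\rho(w,P)=Ph-z^\top w$. Then
$$\rho(w',P')-\rho(w,P)+\bar Ph^2<\alpha.$$
Taking the two points equal shows that $Ph^2<\alpha$ on $\mathcal C_t$, so $\alpha>0$. Taking them arbitrary shows that the oscillation of $\rho$ is at most $\alpha$.

Pick $(0,P^0)\in\mathcal C_t$, and set
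$$z'=\frac z{2\sqrt\alpha},\qquad h'=\frac{h-P^0h}{2\sqrt\alpha}.$$
On $\mathcal C_t$ we have
$$P(h')^2<1,\qquad|Ph'-z'^\top w|\le\frac{\sqrt\alpha}2<z'^\top v\le\|z'\|_{Q_{t-1}^{-1}}.$$
Moreover, $(z'^\top v)^2=(\alpha+\gamma)^2/(4\alpha)\ge\gamma$.

By compactness the strict inequalities hold uniformly. Every element of $\mathcal D$ close enough to $(z',h')$ is therefore a probe. Step 1 and a passage to the limit give $\gamma\le4d\,v^\top A_tv$. Let $\gamma\uparrow\eta_t(v)$. ∎

Put $\ell_t=\sum_ju_{t,j}^2\le1$ and $D_m=\sum_{t\le m}\ell_t$.

**Lemma 3.** On every sample path, $\|v\|^2_{(m)}\le4d\|v\|_{Q_m}^2$ for all $v$, and $D_m\le4dH(m)$.

*Proof.* If $\|v\|_{Q_m}^2\le1/(4d)$, Lemma 2 applies at every $t\le m$. It gives $\sum_t\eta_t(v)\le4d\,v^\top Q_mv\le1$, which proves the first claim.

Now let $\|v\|_{(m)}\le1$. Applying (2) and (5) to a pair attaining $\eta_t(v)$ gives
$$|z_{t,j}^\top v|\le2u_{t,j}+2\sqrt{\eta_t(v)}.$$
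Square, sum over $t$ and $j$, and use $\|v\|\le2$. We obtain $v^\top Q_mv\le24d+8D_m$, and hence
$$\lambda_{\max}\{Q_m\}\le(24d+8D_m)\Lambda_{\max}(m).$$

On the other hand, $\ell_t=\operatorname{Tr}(Q_{t-1}^{-1}A_t)\le1$, so
$$\ell_t\le2\log(1+\ell_t)\le2\log\frac{\det Q_t}{\det Q_{t-1}}.$$
Therefore $x=D_m/(2d)$ satisfies
$$e^x\le\frac{\lambda_{\max}\{Q_m\}}{4d}\le(6+4x)\Lambda_{\max}(m)\le8e^{x/2}\Lambda_{\max}(m).$$
This gives $x\le2H(m)$. ∎

**Proof of Theorem 1.** Write $\hat y_{t,j}=z_{t,j}^\top w^*+b_{t,j}+\xi_{t,j}$, where $b_{t,j}$ is $\mathcal G_t$-measurable and $\mathbb E[\xi_{t,j}\mid\mathcal G_t]=0$.

Apply (5) to the two points of $\mathcal C_t$ in Assumption 2. This gives $P_th_{t,j}^2\le\kappa$ and $|P_th_{t,j}-z_{t,j}^\top w^*|\le2\kappa u_{t,j}$. Clipping changes $h_{t,j}$ by at most $u_{t,j}h_{t,j}^2$. Consequently
$$|b_{t,j}|\le3\kappa u_{t,j},\qquad\mathbb E[\xi_{t,j}^2\mid\mathcal G_t]\le\kappa,\qquad u_{t,j}|\xi_{t,j}|\le2.\tag{8}$$

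Let $S_m=\sum_{t\le m,j}z_{t,j}\xi_{t,j}$ and $U_m=S_m^\top Q_m^{-1}S_m$. The recursion gives
$$Q_m\widetilde w_m=-Q_0w^*+\sum_{t\le m,j}z_{t,j}b_{t,j}+S_m.$$
By Cauchy–Schwarz, the middle sum has $Q_m^{-1}$-norm at most $(\sum b_{t,j}^2)^{1/2}$. Hence
$$\|\widetilde w_m\|_{Q_m}\le2\sqrt d\,\|w^*\|+3\kappa\sqrt{D_m}+\sqrt{U_m}.\tag{9}$$

We bound $U_m$ by the Lyapunov argument of Lai and Wei. Put
$$g_{t,j}=z_{t,j}^\top Q_t^{-1}S_{t-1},\qquad q_t=d\sum_ju_{t,j}^2\xi_{t,j}^2.$$
We have $\|\sum_jz_{t,j}\xi_{t,j}\|_{Q_t^{-1}}^2\le q_t$ and
$$Q_{t-1}^{-1}-Q_t^{-1}=Q_t^{-1}(A_t+A_tQ_{t-1}^{-1}A_t)Q_t^{-1}\ge Q_t^{-1}A_tQ_t^{-1}.$$
Expanding $U_t$ and summing therefore yields
$$U_m+\sum_{t\le m}\|g_t\|^2\le2\sum_{t\le m}g_t^\top\xi_t+\sum_{t\le m}q_t.\tag{10}$$

By (8), $q_t\le4d^2$, $\sqrt{U_t}\le2dt$ and $|g_t^\top\xi_t|\le2d\sqrt{U_{t-1}}$. The martingales below are thus square-integrable.

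The martingale $\sum g_t^\top\xi_t$ has predictable variation at most $\kappa d\sum\|g_t\|^2$. By the strong law, $2\sum g_t^\top\xi_t\le\sum\|g_t\|^2+O(1)$ a.s. The variable $q_t$ has conditional mean at most $\kappa d\ell_t$ and conditional variance at most $4\kappa d^3\ell_t$. By the strong law again, $\sum_{t\le m}q_t=O(1+D_m)$ a.s.

So (10) gives $U_m=O(1+D_m)$. Since $H$ is nondecreasing and at least $\log2$, inequality (9) and Lemma 3 give
$$B_m:=1+\max_{0\le t\le m}\|\widetilde w_t\|_{Q_t}=O\big(\sqrt{H(m)}\big)\quad\text{a.s.}\tag{11}$$
The almost sure claims follow from the norm comparison in Lemma 3.

If $\kappa=1$, then $\|w^*\|\le1$, and taking expectations in (10) gives $\mathbb EU_m\le d\,\mathbb ED_m$. Now (9) and Lemma 3 give the bound in expectation. ∎

## Appendix B. Proof of Theorem 2

**(i)** For each $t$, take $(w_t^+,P_t^+),(w_t^-,P_t^-)\in\mathcal C_t$ attaining $\eta_t(v)$, and let $\bar w_t=(w_t^++w_t^-)/2$. The vector $(w^\circ-\gamma\bar w_t)/(1-\gamma)$ lies in $\mathbb B$, so it is paired in $\mathcal C_t$ with some law $P_t^\circ$.

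Draw the outputs independently from the laws $(1-\gamma)P_t^\circ+\gamma P_t^\pm$. By convexity, the two resulting streams are admissible, with centers $w^\circ\pm\gamma v/2$. For the sets (4), they arise from independent task parameters with laws in $\mathcal M_\beta$.

The divergence at stage $t$ is at most $\gamma\eta_t(v)$. By (2), the Hellinger affinity of the first $m$ outputs is at least $\prod_t(1-\gamma\eta_t(v))\ge1/2$. The two error probabilities of a test sum to at least half the squared affinity, hence to at least $1/8$.

**(ii)** Put $\omega=\Lambda_{\min}(m)^{-1/2}$. For the lower bound, apply (i) with $w^\circ=0$, $\|v\|_{(m)}=1$ and $\|v\|=\omega$. Under one of the two streams, any estimator has error at least $\omega/4$ with probability at least $1/16$.

For the upper bound, fix a unit vector $e$. By convexity,
$$\sum_{t\le m}\eta_t(v)\ge\|v\|_{(m)}-1\ge e^\top v/\omega-1\qquad\text{for all }v.$$
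Let $\mathcal K$ be the compact convex set of tuples $(w,P_1,\dots,P_m)$ with $(w,P_t)\in\mathcal C_t$ for all $t\le m$. By (1) and the minimax theorem, there are $h_1,\dots,h_m$ such that, on $\mathcal K^2$,
$$\sum_t(P_th_t-P_t'h_t-\bar P_th_t^2)-e^\top(w-w')/\omega\ge-2.$$
Hence $\sum_tP_th_t^2\le2$ on $\mathcal K$, and $\sum_tP_th_t-e^\top w/\omega$ stays within $1$ of some constant $c_0$.

Estimate $e^\top w^*$ by $\omega(\sum_th_t(Y_t)-c_0)$. The error is a martingale with second moment at most $2\omega^2$, plus a term bounded by $\omega$. Its second moment is at most $(1+\sqrt2)^2\omega^2\le6\omega^2$. Sum over the coordinate vectors $e$.

**(iii)** The unit balls of the norms $\|\cdot\|_{(m)}$ are compact and nested, with Euclidean radii $\Lambda_{\min}(m)^{-1/2}$. The radii tend to zero exactly when the intersection $\{v:\sum_t\eta_t(v)\le1\}$ equals $\{0\}$. By (7), this is equivalent to $\sum_t\eta_t(v)=\infty$ for all $v\ne0$.

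If the intersection contains some $v\ne0$, the same two streams satisfy (i) for every $m$. This rules out convergence in probability.

Otherwise choose $m_k$ with $\Lambda_{\min}(m_k)\ge2^k$, and use the estimator from (ii) for the latest $m_k\le m$. The expected squared errors at the times $m_k$ are summable, so this learner converges almost surely. ∎

## Appendix C. Proofs of Theorems 3–5

### C.1 Nearly unbiased statistics

We build the statistics by matching moments on the uncensored window. Tai and Aragam (2023) use a related moment approach for finite Gaussian mixtures.

**Lemma 4.** In the saturation and ReLU models, for all large $k$ there is a function $h_k$ with $\|h_k\|_\infty\le N_k$ and $|K_\mu h_k-\int s\,d\mu|\le b_k$ for every law $\mu$ of $L^\beta$ norm at most $L$. The bounds are:

| Case | $b_k$ | $N_k$ |
|---|---|---|
| Saturation, $\beta=\infty$ | $(C/k)^k$ | $(Ck)^k$ |
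| ReLU, $\beta=\infty$ | $(C/k)^k$ | $C^k$ |
| Either, $\beta<\infty$ | $Ck^{-(\beta-1)/2}$ | $(Ck)^k$ |

*Proof.* Let $I=(y_-,y_+)$ for saturation and $I=(0,1)$ for ReLU. Take $a=\sqrt k$ in the second row and $a=1$ otherwise. Define
$$T_k(s)=s\sum_{j<k}\frac{(s^2/2)^j}{j!}=\sum_i\alpha_i\frac{s^i}{i!}.$$
The nonzero coefficients are $\alpha_{2j+1}=(2j+1)!!\le(2k)^j$ for $j<k$. Thus $|\alpha_i|a^{-i}\le(2k/a^2)^k$ for all $i$.

The orthonormal Legendre polynomial of degree $j$ on $I$ has coefficients of total absolute value at most $C^{j+1}$. Expanding in this basis gives a polynomial on $I$, bounded by $(Ck/a^2)^k$, whose $i$th moment is $\alpha_ia^{-i}$ for every $i<4k$. Dilating it gives a function $g$ on $aI$ with
$$\int g(y)y^i\,dy=\alpha_i\quad(i<4k),\qquad\|g\|_1+\|g\|_\infty\le(Ck/a^2)^k.$$

Set $h_k=g/\phi$ on $aI$ and $h_k=0$ elsewhere, including at the atoms of the output. Since $1/\phi\le Ce^{Ca^2}$ on $aI$, the stated values of $N_k$ follow.

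We have $K_sh_k=e^{-s^2/2}\int g(y)e^{sy}\,dy$. Expanding $e^{sy}$ to order $4k-1$ gives
$$|K_sh_k-s|\le|s|\Pr\{\mathrm{Poisson}(s^2/2)\ge k\}+\Big(\frac{Ck}{a^2}\Big)^k\frac{(Ca|s|)^{4k}}{(4k)!}\,e^{Ca|s|-s^2/2}.$$
The Poisson probability is at most $\min\{1,(es^2/(2k))^k\}$. For $|s|\le L$ both terms are at most $(C/k)^k$, because $a^2\le k$. This proves the first two rows.

For the third row, $a=1$. Since $|s|^{4k}e^{C|s|-s^2/2}\le(Ck)^{2k}$, the second term is at most $(C/k)^k$ for all real $s$. Once $k\ge(\beta-1)/2$, the first term is at most $|s|(es^2/(2k))^{(\beta-1)/2}$. Integrate against $\mu$. ∎

Apply (2) to $h_k$. For either the sets (4) or the sets $\mathcal C_t^\circ$, we obtain
$$|x_{t,i}^\top v|\le2b_k+2N_k\sqrt{\eta_t(v)}.\tag{12}$$

### C.2 Proof of Theorem 3

**Lower bounds.** Take $L=1$, and let $k$ be the least permitted index with $4b_k\le u$. Then (12) gives $\eta_t(v)\ge u^2/(16N_k^2)$.

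If $\beta=\infty$, then $k\log k=\log(1/u)+O(k)$ and $k\sim\nu(1/u)$. Hence $N_k=u^{-1}e^{O(k)}$ for saturation and $N_k=e^{O(k)}$ for ReLU. If $\beta<\infty$, then $k\asymp u^{-2/(\beta-1)}$ and $\log N_k=O(k\log k)$. The three lower bounds follow.

**Reduction of the upper bounds to one dimension.** By symmetry assume $x^\top v=u$, and put $v^\perp=v-ux$. Let $\tau=\tau_+-\tau_-$ be a signed measure on $\mathbb R$ with mass zero and first moment $2u$. Suppose that $\tau_\pm(\mathbb R)\le1$ and that the laws
$$\mu_\pm=\tau_\pm+(1-\tau_\pm(\mathbb R))\delta_0$$
have $L^\beta$ norm at most one.

Mix the image of $\mu_\pm$ under $s\mapsto sx$ with $\delta_{\pm v^\perp}$ in equal proportions. This gives two laws in $\mathcal M_\beta$ whose means differ by $v$. Their output laws differ by $K_\tau/2$, and their midpoint dominates $K_0/2$. Therefore
$$\eta_t(v)\le\frac18\int\frac{(dK_\tau)^2}{dK_0},\qquad\eta_t(v)\le\mathrm{TV}(K_{\mu_+},K_{\mu_-}).\tag{13}$$

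**Upper bound in (iii).** Take $\tau=(2M)^{-\beta}(\delta_{-M}-\delta_{-2M})$, where $M(2M)^{-\beta}=2u$. Both $K_{-M}$ and $K_{-2M}$ put mass at least $1-\Phi(-M-y_-)$ on the point $y_-$. Thus $\eta_t(v)\le\Phi(-M-y_-)$, and $M\asymp u^{-1/(\beta-1)}$.

**Upper bounds in (i) and (ii).** Let $\chi$ be the density of the average of $2k+3$ independent uniform variables on $[-1,1]$. It is even, supported on $[-1,1]$, and of class $C^{2k+1}$. Putting one derivative on each of $j$ convolution factors shows that $\|\chi^{(j)}\|_1\le(2k+3)^j$ for $j\le2k+1$.

Take $\theta=0$ for saturation and $\theta=2\sqrt k$ for ReLU. Define
$$\psi(s)=e^{s^2/2}\Big(\frac d{ds}+\theta\Big)^{2k}\chi(s),\qquad\tau_0(ds)=-\psi'(s)\,ds.$$
Then $\tau_0$ has mass zero and total variation norm at most $(Ck)^{2k}$. Integration by parts gives
$$G(y):=\int\psi(s)\phi(y-s)\,ds=\phi(y)(y-\theta)^{2k}\hat\chi(y),\qquad\hat\chi(y)=\int e^{sy}\chi(s)\,ds.$$
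Here $1\le\hat\chi(y)\le e^{|y|}$ and $|\hat\chi'(y)|\le e^{|y|}$. With $Z$ standard normal, the first moment of $\tau_0$ is
$$J=\int\psi=\int G\ge\mathbb E(Z-\theta)^{2k}\ge(2k-1)!!\ge(k/e)^k.$$

A further integration by parts gives $\int\Phi(y-s)\,\tau_0(ds)=-G(y)$. Thus $K_{\tau_0}$ has density $-G'$ on $(y_-,y_+)$ and atoms $-G(y_-)$ and $G(y_+)$. It follows that
$$\mathcal I:=\int\frac{(dK_{\tau_0})^2}{dK_0}=\frac{G(y_-)^2}{\Phi(y_-)}+\frac{G(y_+)^2}{\Phi(-y_+)}+\int_{y_-}^{y_+}\frac{(G')^2}\phi,$$
where the middle term is absent for ReLU.

For a suitable constant $C_1$, the measure $\tau=2u\tau_0/J$ is allowed in (13) whenever $u\le(C_1k)^{-k}$. Choose the largest such $k$. Then
$$\eta_t(v)\le u^2\mathcal I/J^2,\qquad k\log k=\log(1/u)+O(k),\qquad k\sim\nu(1/u).$$

For saturation the window is bounded, so $\mathcal I\le C^k$. Hence $\eta_t(v)\le u^2(C/k)^{2k}\le u^4e^{C\nu(1/u)}$.

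For ReLU and $y\ge0$,
$$|G'(y)|\le\phi(y)e^y\max\{\theta,y\}^{2k}(y+1+\sqrt k).$$
The inequality $\log r\le r^2/4$ gives $\max\{\theta,y\}^{4k}\le\theta^{4k}e^{y^2/4}$. Thus $\mathcal I\le Ck(4k)^{2k}$. On the other hand,
$$J\ge(3\sqrt k)^{2k}\Phi(-\sqrt k)\ge ck^{-1/2}(9k)^ke^{-k/2}.$$
So $\mathcal I/J^2\le Ck^2(16e/81)^k$. Since $16e<81$, this is at most $e^{-ck}$ for large $k$. ∎

### C.3 Proof of Theorem 4

**(i)** In this part, $\eta_t$ and $H$ refer to the sets $\mathcal C_t^\circ$. Let $B_m$ be as in (11). For $t\le m$, both $v=\widetilde w_m/B_m$ and $v=\widetilde w_{t-1}/B_m$ satisfy $\|v\|_{Q_{t-1}}\le1$. For either vector, Lemma 2 gives $\eta_t(v)\le4d\,v^\top A_tv\le4d\ell_t$. Squaring and summing (12) yields, simultaneously for all large $k$,
$$m(F_m+R_m)\le16nB_m^2\big(mb_k^2+4dN_k^2D_m\big)=O\big(H(m)^2(mb_k^2+N_k^2)\big)\quad\text{a.s.}$$

Let $k$ be the least integer with $k^{2k}\ge m$ for ReLU with $\beta=\infty$, and the least with $k^{4k}\ge m$ in the other cases. Then $k\asymp\nu(m)$, and
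$$mb_k^2+N_k^2\le\begin{cases}e^{C\nu(m)}&\text{ReLU},\ \beta=\infty,\\ \sqrt m\,e^{C\nu(m)}&\text{saturation},\ \beta=\infty,\\ Cm\,\nu(m)^{-(\beta-1)}&\beta<\infty.\end{cases}$$
In the first two cases, the factor $H(m)^2\le\log^2(2m)$ is absorbed by enlarging $C$.

In the third case we show that $H(m)=O(\log\log m)$. For large $m$, put $M=2\sqrt{\log m}$ and $p=\frac12(L/(3M))^\beta$, and let $\|v\|\le pM/L\le1$. Consider the laws
$$\mu'=p\delta_{-2M}+p\delta_{2M}+(1-2p)\delta_0,\qquad\mu_i=p\delta_{-2M+x_{t,i}^\top v/p}+p\delta_{2M}+(1-2p)\delta_0.$$
They have $L^\beta$ norm at most $L$, and means $0$ and $x_{t,i}^\top v$. The products of their output laws are therefore paired in $\mathcal C_t^\circ$ with $0$ and $v$. The displaced atom lies at or below $-M$, so
$$\eta_t(v)\le n\Phi(-M-y_-)\le1/m.$$
Hence $\Lambda_{\max}(m)\le(L/(pM))^2=O((\log m)^{\beta-1})$, which gives the claim about $H$.

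In all cases $m(F_m+R_m)=O(\Gamma_+(m))$. Finally,
$$\lambda_{\min}(m)\|\widetilde w_m\|^2\le\|\widetilde w_m\|^2+mF_m\le B_m^2+mF_m=O(\Gamma_+(m)).$$

**(ii)** We return to the sets (4). Let $\iota(j)$ cycle through $1,\dots,d-1$. Give tasks $2j-1$ and $2j$ the features
$$\sqrt{1-u_j^2}\;e_{\iota(j)}\pm u_je_d,$$
where $u_j\in(0,1/2]$ eventually decreases to zero. The Gram matrix is diagonal at even times, so $\lambda_{\min}(m)\ge cmu_m^2$ for large $m$.

With the constants of Theorem 3, choose for large $j$
$$u_j=\begin{cases}j^{-1/2}e^{c\nu(j)/12}&\text{ReLU},\ \beta=\infty,\\ j^{-1/4}e^{-C\nu(j)}&\text{saturation},\ \beta=\infty,\\ (c/(2\log j))^{(\beta-1)/2}&\beta<\infty.\end{cases}$$
In the first two cases, $\nu(1/u_j)$ is asymptotic to $\nu(j)/2$ and $\nu(j)/4$ respectively. For $t\in\{2j-1,2j\}$ and large $j$, Theorem 3 therefore bounds $\eta_t(e_d)$ in the three cases by
$$j^{-1}e^{-c\nu(j)/6},\qquad j^{-1}e^{-3C\nu(j)},\qquad j^{-2}.$$
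Each sequence is summable, so Theorem 2(iii) rules out convergence. After adjusting constants, $\lambda_{\min}(m)\ge\Gamma_-(m)$. ∎

### C.4 Proof of Theorem 5

**(i)** Fix a task with feature $x\ne0$, and put $a=\|x\|$. Tasks with $x=0$ carry no information and can be ignored. We prove three bounds for $\|v\|\le1$.

First, $h(y)=4y-2$ has mean $2\tanh(s/2)$ under $K_s$, which differs from $s$ by at most $|s|^3/12$. By (2),
$$|x^\top v|\le a^3/6+4\sqrt{\eta_t(v)}.$$
Thus $\eta_t(v)\ge c(x^\top v)^2$ whenever $|x^\top v|>a^3$.

Second, the drift laws $\delta_{\pm v/2}$ give $\eta_t(v)\le\tanh^2(x^\top v/4)\le(x^\top v)^2/16$.

Third, put
$$p=\frac{\tanh(a/4)}{\tanh(a/2)}=\frac{1+\tanh^2(a/4)}2.$$
Give the coordinate of $w_t^*$ along $x/a$ either the law $\delta_{1/2}$ or the law $p\delta_1+(1-p)\delta_0$. The two output laws coincide, while the means differ by $\frac12\tanh^2(a/4)$. Apply the construction preceding (13), with the unit vector $x/a$, to multiples of the difference of these laws. It gives $\eta_t(v)=0$ whenever $|x^\top v|\le\frac a4\tanh^2(a/4)$. In particular, $\eta_t(v)=0$ whenever $|x^\top v|\le c_La^3$, for a constant $c_L>0$.

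If (6) holds, the first bound gives $\sum_t\eta_t(v)=\infty$ for $0<\|v\|\le1$, and hence for all $v\ne0$ by (7).

Suppose (6) fails at $v$. Choose $0<\theta\le c_L$ with $\|\theta v\|\le1$. The third bound gives $\eta_t(\theta v)=0$ when $|x_t^\top v|\le\|x_t\|^3$. By the second bound, the remaining terms are summable. Theorem 2(iii) completes the proof.

**(ii)** Fix a feature matrix. The finitely many output probabilities $p_y(w)$ are bounded real-analytic functions on $\mathbb R^d$ that sum to one. Consider the finitely supported signed measures on $\mathbb B$ that annihilate every $p_y$. They have mass zero, and their first moments form a linear subspace $V$.

If $e\perp V$, linear algebra shows that $e^\top w$ is a linear combination of the $p_y(w)$ on $\mathbb B$. By analyticity this identity holds on $\mathbb R^d$, and boundedness forces $e=0$. Hence $V=\mathbb R^d$.

Take such a measure with first moment $e_1$ and multiply it by a small $\theta>0$. Complete its positive and negative parts to probability laws by adding the same mass at the origin. These laws have identical outputs, so $\eta_t(\theta e_1)=0$. One value of $\theta$ works for all of the finitely many feature matrices, and Theorem 2(iii) applies. ∎
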